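\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof of the Error Estimates for Kernel/GP Methods\\
for Nonlinear and Parametric PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence rates that Batlle, Chen, Hosseini,
Owhadi and Stuart obtained for kernel and Gaussian process collocation of
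nonlinear and parametric PDEs. Those rates rest on a sampling inequality for
Sobolev functions with scattered zeros, which is usually derived from local
polynomial reproduction, Bramble--Hilbert estimates and a covering of the
domain. Our proof uses none of these. It compares the residual at each point
with one nearby zero, integrates, and absorbs the lower order term after a
dilation. The only results quoted are Stein's extension theorem and the Fourier
description of Sobolev norms. The same argument treats all real orders of
smoothness above half the dimension, on Lipschitz domains and on compact
manifolds with boundary.
\end{abstract}

\section{Introduction}

Kernel and Gaussian process (GP) collocation approximates the solution of a PDE
by a function of least norm, in a reproducing kernel Hilbert space (RKHS), among
those that satisfy the equation at finitely many points. Chen, Hosseini, Owhadi
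and Stuart \cite{CHOS} formulated the method for nonlinear equations and showed
that it converges. Batlle, Chen, Hosseini, Owhadi and Stuart \cite{BCHOS} then
obtained rates, including for equations that depend on parameters.

The analysis in \cite{BCHOS} has two parts. The first is a short chain of
stability estimates that bounds the error by the residual. The second is a
\emph{sampling inequality}, which says that a smooth function with densely
spaced zeros is small. This second part produces the rate and holds nearly all
of the difficulty. It is quoted in \cite[Prop.~A.1]{BCHOS} from the scattered
data literature, with an indication of how to adapt it to manifolds with corners.

Here we prove both parts, the second by an argument of about a dozen lines. We
describe the result in Section~\ref{sec:contrib}, compare it with earlier proofs
in Section~\ref{sec:lit}, and give the plan of the article in
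Section~\ref{sec:outline}.

\subsection{Main Contributions}\label{sec:contrib}

The equations of interest are
\begin{equation}\label{eq:pde}
  \mP(u^\star)=f \quad\text{in } D, \qquad \mB(u^\star)=g \quad\text{on } \Gamma,
\end{equation}
where $D\subset\R^n$ is a physical domain, or its product with a parameter
domain, and $\Gamma\subset\partial D$. Let $u^\dagger$ be the collocation
solution in an RKHS $\mU$, and let $\bar h$ be the fill distance of the
collocation points. The main result of \cite{BCHOS} is the estimate
\begin{equation}\label{eq:rate}
  \|u^\dagger-u^\star\|_1\le C\,\bar h^{\gamma}\,\|u^\star\|_{\mU},
\end{equation}
in which the norm $\|\cdot\|_1$ and the exponent $\gamma$ come from the
stability properties of the PDE. Our contributions are as follows.

\begin{enumerate}
\item We prove the sampling inequality on Lipschitz domains directly
(Proposition~\ref{prop:sampling}). The idea is that H\"older continuity, with any
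positive exponent, gives a crude rate, and a dilation turns the crude rate into
the full one.

\item We state the inequality for functions whose zero set is $h$-dense, without
fixing the nodes. This hypothesis survives multiplication by a cutoff and
extension by zero. The inequality therefore passes at once to manifolds with
boundary (Corollary~\ref{cor:manifold}).

\item We deduce \eqref{eq:rate} in the three settings of
\cite[Thms.~3.3, 3.8 and 3.12]{BCHOS}, with the same hypotheses and exponents,
and we include the abstract estimate \cite[Thm.~3.1]{BCHOS}. The Sobolev indices
$k$ and $t$ of the residual, which are integers there, may be real here.
\end{enumerate}

\subsection{Related Literature}\label{sec:lit}

\subsubsection{Kernel Collocation for PDEs}

The reduction of the error to the residual in Section~\ref{sec:abstract} is that
of \cite[Fig.~1]{BCHOS}, and we claim no novelty for it. For linear problems it
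goes back to Giesl and Wendland \cite{GW} and Schaback \cite[Sec.~10]{Sch}; see
\cite{BS} for a related nonlinear theory. Bacchetta, Ehring and Haasdonk
\cite{BEH} recently proved convergence in the RKHS norm without assuming
uniqueness. They also compare the residual with its value at one nearby
collocation point, which gives them convergence without a rate.

\subsubsection{Sampling Inequalities via Polynomials}

The sampling inequality itself is well known. Early versions are due to Duchon
\cite{Duc} and to Madych and Potter \cite{MP}. The forms in current use are
those of Narcowich, Ward and Wendland \cite{NWW} and of Arcang\'eli, L\'opez de
Silanes and Torrens \cite{ALT}. The standard proof has three stages. One shows
that the nodes in a small patch control polynomials of high degree, uniformly
over node configurations. One approximates the function on the patch by a
polynomial, using a Bramble--Hilbert lemma of possibly fractional order. One
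then sums over a cover of bounded overlap, built from a cone condition. A concise
version for $L^q$ errors is given by Krieg and Sonnleitner \cite[Sec.~2.1]{KS},
who quote the first two stages and combine them with Stein's extension theorem
and Vitali's lemma. Of these four tools we keep only the extension theorem.

Manifolds are treated in \cite{FW} and \cite[App.~A]{HNW}. The proof in
\cite{FW}, on which \cite{BCHOS} relies, uses a further cone argument to bound
the fill distance of the nodes that fall in each chart. That step is not needed
here.

\subsubsection{Sampling Inequalities via Absorption}

The closest antecedent of our argument is the work of Pesenson on
Poincar\'e-type inequalities \cite{Pes04,Pes12}. It already contains the idea of
comparing a function with one sample per cell and absorbing the lower order
terms. Oscillation estimates for band-limited functions \cite{FG} are in the
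same spirit. The proof in \cite[Lems.~3.1 and 3.2]{Pes12} is for integer orders
and smooth domains. It estimates each term of Taylor's formula, extends the
function, and sums over cubes. It then removes the intermediate derivatives by
elliptic regularity and interpolation inequalities. We replace the Taylor
expansion by H\"older continuity, the sum by Tonelli's theorem, and the treatment
of intermediate derivatives by one dilation. Fractional orders and Lipschitz
boundaries, both of which \cite{BCHOS} allows, then require no extra work.

\subsection{Plan of the Article}\label{sec:outline}

Section~\ref{sec:setup} sets out the method, the assumptions and the facts that
we quote. The proofs are in Section~\ref{sec:error}, and Section~\ref{sec:concl}
concludes. Appendix~\ref{app} explains a misprint and a tacit hypothesis in the
statements of \cite{BCHOS}. The proofs do not depend on it.

\section{Kernel Collocation and Sobolev Spaces}\label{sec:setup}

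\subsection{The Collocation Problem}

Let $\Omega\subset\R^d$ and $\Theta\subset\R^p$ be bounded open sets. We study
\eqref{eq:pde} in three settings:
\begin{center}
\begin{tabular}{lccc}
\hline
 & $D$ & $\Gamma$ & $n$\\ \hline
boundary condition built into $\mU$ & $\Omega$ & $\emptyset$ & $d$\\
boundary condition collocated & $\Omega$ & $\partial\Omega$ & $d$\\
parametric equation & $\Omega\times\Theta$ &
   $\partial\Omega\times\overline\Theta$ & $d+p$\\ \hline
\end{tabular}
\end{center}
When $\Gamma=\emptyset$, all terms and conditions that refer to $\Gamma$ are
dropped. Given finite sets $X_D\subset\overline D$ and $X_\Gamma\subset\Gamma$,
let $u^\dagger$ be any solution of
\begin{equation}\label{eq:opt}
  \operatorname*{minimize}_{u\in\mU}\ \|u\|_\mU
  \quad\text{s.t.}\quad \mP(u)=f \text{ on } X_D,\quad \mB(u)=g \text{ on } X_\Gamma .
\end{equation}
Throughout, $u^\star\in\mU$ is a strong solution of \eqref{eq:pde}, so it is
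feasible for \eqref{eq:opt}. With $\rho$ the geodesic distance on $\Gamma$, the
fill distances are
\[
  h_D=\sup_{x\in D}\min_{z\in X_D}|x-z|,\qquad
  h_\Gamma=\sup_{x\in\Gamma}\min_{z\in X_\Gamma}\rho(x,z),\qquad
  \bar h=\max\{h_D,h_\Gamma\}.
\]
The hypotheses that \cite{BCHOS} places on the equation and the kernel have the
following common form. We write $B_r(V)$ for the closed ball of radius $r$ about
the origin of $V$, and a norm is $+\infty$ outside its space.

\begin{assumption}\label{ass}
Let $\gamma>0$ and $k,t\ge0$ satisfy $k+\gamma>n/2$ and $t+\gamma>(n-1)/2$. Put
$\mT=(\mP,\mB)$ and
\[
  V_2=H^k(D)\times H^t(\Gamma),\qquad
  V_3=H^{k+\gamma}(D)\times H^{t+\gamma}(\Gamma),
\]
each normed by the sum of the norms of its factors. Let $V_1$ and $V_4$ be normed
function spaces on $D$, and write $\|\cdot\|_i$ for the norm of $V_i$. The space
$\mU$ embeds continuously in $V_4$, and for each $r>0$ there are constants
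$C_1(r)$ and $C_3(r)$ such that
\begin{align}
  \|v-v'\|_1&\le C_1(r)\,\|\mT(v)-\mT(v')\|_2
      &&\text{for } v,v'\in B_r(V_1),\label{eq:back}\\
  \|\mT(v)-\mT(v')\|_3&\le C_3(r)\,\|v-v'\|_4
      &&\text{for } v,v'\in B_r(V_4).\label{eq:forw}
\end{align}
\end{assumption}

\subsection{Facts about Sobolev Spaces}\label{sec:sobolev}

Let $G\subset\R^n$ be open, and write $\sigma=m+\vartheta$ with $m\ge0$ an
integer and $0\le\vartheta<1$. We use the usual norm
\begin{equation}\label{eq:norm}
  \|w\|_{H^\sigma(G)}^2=\sum_{|\beta|\le m}\int_G|\partial^\beta w(y)|^2\dd y
  +\sum_{|\beta|=m}\int_G\int_G
  \frac{|\partial^\beta w(y)-\partial^\beta w(y')|^2}{|y-y'|^{n+2\vartheta}}\dd y\dd y',
\end{equation}
where the second sum is absent if $\vartheta=0$. We quote two textbook facts,
neither of which involves point sets or zeros.

\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} For $\sigma\ge0$, the quantity $\|W\|_{H^\sigma(\R^n)}^2$ is
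comparable to $\int(1+|\xi|^{2\sigma})|\widehat W(\xi)|^2\dd\xi$, with constants
depending only on $n$ and $\sigma$ \cite[Thm.~3.16]{McL}.

\item\label{S2} Let $G$ be $\R^n$, an open half-space or a bounded Lipschitz
domain. There is a linear operator $E$ with $(Ew)|_G=w$ that is bounded from
$H^\sigma(G)$ to $H^\sigma(\R^n)$ for every $\sigma\ge0$. This is Stein's theorem
\cite[Ch.~VI, Thm.~5]{Stein}, with non-integer orders obtained by interpolation;
see \cite[Sec.~14.2]{BrS} and \cite[Ch.~1]{LM}.
\end{enumerate}

Suppose that $\sigma>n/2$. Then $\widehat{Ew}$ is integrable, and we identify $w$
and $Ew$ with their continuous representatives. Fix
$0<\alpha<\min\{1,\sigma-n/2\}$, and let $B(x)$ be the open unit ball centered at
$x$. Morrey's inequality states that
\begin{equation}\label{eq:morrey}
  |w(x)-w(z)|\le C\,|x-z|^\alpha\,\|w\|_{H^\sigma(B(x))}\qquad\text{for } z\in B(x),
\end{equation}
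with $C$ independent of $x$, $z$ and $w$. To see this, translate so that $x=0$
and let $W$ be the extension of $w$ from $B(0)$. Fourier inversion gives
$|W(0)-W(z)|\le C|z|^\alpha\int|\xi|^\alpha|\widehat W|\dd\xi$. Since
$2\sigma-2\alpha>n$, the Cauchy--Schwarz inequality bounds the integral by
$C\|W\|_{H^\sigma(\R^n)}$.

Finally, let $\Gamma$ be a compact smooth Riemannian manifold of dimension
$q\ge1$, possibly with boundary. Fix finitely many charts
$\Psi_j:M_j\to\overline{\Xi_j}$ that cover $\Gamma$, where $\Xi_j$ is $\R^q$ or
an open half-space. Fix a smooth partition of unity $\kappa_j$ with compact
supports $K_j\subset M_j$. As in \cite[App.~A]{BCHOS},
\begin{equation}\label{eq:chartnorm}
  \|w\|_{H^\sigma(\Gamma)}^2=\sum_j\|w_j\|_{H^\sigma(\Xi_j)}^2,
  \qquad w_j=(\kappa_jw)\circ\Psi_j^{-1}\ \text{ extended by zero}.
\end{equation}

\section{Error Analysis}\label{sec:error}

Section~\ref{sec:abstract} reduces \eqref{eq:rate} to an inequality for the
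residual. Section~\ref{sec:exact} proves that inequality on a domain and is the
core of the article. Boundary conditions are added in Section~\ref{sec:bc} and
parameters in Section~\ref{sec:param}.

\subsection{The Abstract Estimate}\label{sec:abstract}

The following is \cite[Thm.~3.1]{BCHOS}, with its constant made explicit.

\begin{theorem}\label{thm:abstract}
Let $V_1,\dots,V_4$ and $\mU$ be any normed spaces, with
$\|v\|_4\le C_4\|v\|_\mU$ on $\mU$. Let $\mT$ satisfy \eqref{eq:back} and
\eqref{eq:forw}. Suppose that $v^\dagger,v^\star\in\mU\cap V_1$ satisfy
$\|v^\dagger\|_\mU\le C_5\|v^\star\|_\mU$ and
\begin{equation}\label{eq:residual}
  \|\mT(v^\dagger)-\mT(v^\star)\|_2\le\varepsilon\,\|\mT(v^\dagger)-\mT(v^\star)\|_3 .
\end{equation}
Then, for positive $r_1\ge\max\{\|v^\dagger\|_1,\|v^\star\|_1\}$ and
$r_4\ge C_4(1+C_5)\|v^\star\|_\mU$,
\[
  \|v^\dagger-v^\star\|_1\le C\varepsilon\|v^\star\|_\mU,
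  \qquad C=C_1(r_1)\,C_3(r_4)\,C_4\,(1+C_5).
\]
If $V_3$ embeds continuously in $V_2$, then $r_1$ may be taken to be a fixed
multiple of $r_4$. In that case $C$ depends on $v^\dagger$ and $v^\star$ only
through an upper bound for $\|v^\star\|_\mU$.
\end{theorem}

\begin{proof}
Both elements lie in $B_{r_1}(V_1)$ and in $B_{r_4}(V_4)$. By \eqref{eq:back},
\eqref{eq:residual} and \eqref{eq:forw},
\[
  \|v^\dagger-v^\star\|_1
  \le C_1(r_1)\,\varepsilon\,C_3(r_4)\,\|v^\dagger-v^\star\|_4
  \le C\varepsilon\|v^\star\|_\mU .
\]
If $V_3$ embeds in $V_2$, then \eqref{eq:back} and \eqref{eq:forw} with $r=1$ and
$v'=0$ give
\begin{equation}\label{eq:auto}
  \|v\|_1\le c\,\|v\|_4
\end{equation}
for $v\in B_1(V_1)\cap B_1(V_4)$. By homogeneity this holds on all of
$V_1\cap V_4$, so $r_1=c\,r_4$ is admissible.
\end{proof}

We apply the theorem to $u^\dagger$ and $u^\star$ under Assumption~\ref{ass}.
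There $V_3$ embeds in $V_2$, and we may take $C_5=1$ because $u^\star$ is
feasible for \eqref{eq:opt}. The two components of $\mT(u^\dagger)-\mT(u^\star)$
are
\[
  w_D=\mP(u^\dagger)-\mP(u^\star),\qquad w_\Gamma=\mB(u^\dagger)-\mB(u^\star).
\]
They belong to $H^{k+\gamma}(D)$ and $H^{t+\gamma}(\Gamma)$ by \eqref{eq:forw},
and they vanish on $X_D$ and $X_\Gamma$. Thus, when $u^\dagger,u^\star\in V_1$,
the rate \eqref{eq:rate} follows from
\begin{equation}\label{eq:goal}
  \|w_D\|_{H^k(D)}\le Ch_D^\gamma\|w_D\|_{H^{k+\gamma}(D)},\qquad
  \|w_\Gamma\|_{H^t(\Gamma)}\le Ch_\Gamma^\gamma\|w_\Gamma\|_{H^{t+\gamma}(\Gamma)} .
\end{equation}
In the three theorems below, $C$ is accordingly independent of $u^\dagger$ and of
the collocation points. It depends on $u^\star$ only through an upper bound for
$\|u^\star\|_\mU$.

\begin{remark}\label{rem:member}
In Theorems~\ref{thm:exact} and~\ref{thm:bc} the spaces $V_1$ and $V_4$ carry the
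$H^\ell$ and $H^s$ norms, and $u^\dagger,u^\star\in V_1$ is automatic. Indeed,
for $0\ne\chi\in C_c^\infty(\Omega)$, the $H^\sigma$ norm of
$\chi(x)\cos(\lambda x_1)$ is comparable to $\lambda^\sigma$ as
$\lambda\to\infty$. So \eqref{eq:auto} forces $\ell\le s$, and
$\mU\subset V_4\subset V_1$.
\end{remark}

\subsection{The Case of Exact Boundary Conditions}\label{sec:exact}

We now prove the sampling inequality.

\begin{proposition}\label{prop:sampling}
Let $G$ be $\R^n$, an open half-space or a bounded Lipschitz domain in $\R^n$.
Let $\sigma>n/2$, $0\le k\le\sigma$ and $h>0$. Suppose that $w\in H^\sigma(G)$ and
that every point of $G$ is within distance $h$ of a zero of $w$ in
$\overline G$. Then
\[
  \|w\|_{H^k(G)}\le C\,h^{\sigma-k}\,\|w\|_{H^\sigma(G)},
\]
where $C$ depends only on $G$, $\sigma$ and $k$.
\end{proposition}

\begin{proof}
Let $\delta\in(0,1)$, to be chosen below, and put
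\[
  R=h/\delta,\qquad W=Ew,\qquad W_R(x)=W(Rx).
\]
The constants in this proof do not depend on $\delta$, $h$ or $w$. Every
$x\in R^{-1}G$ is within distance $\delta$ of a zero of $W_R$, so
\eqref{eq:morrey} gives
\[
  |W_R(x)|^2\le C\delta^{2\alpha}\,\|W_R\|_{H^\sigma(B(x))}^2 .
\]
Integrate over $x\in R^{-1}G$. A given point, or pair of points, lies in $B(x)$
for a set of $x$ of measure at most $|B(0)|$. Hence \eqref{eq:norm} and Tonelli's
theorem yield
\[
  \|W_R\|_{L^2(R^{-1}G)}^2\le C\delta^{2\alpha}\,\|W_R\|_{H^\sigma(\R^n)}^2 .
\]
Now apply \ref{S1}, undo the dilation, and cancel the factor $R^{-n}$ that
appears on both sides. Since $E$ is bounded at orders $0$ and $\sigma$, we obtain
\[
  \|w\|_{L^2(G)}^2
  \le C\delta^{2\alpha}\int\bigl(1+|R\xi|^{2\sigma}\bigr)|\widehat W(\xi)|^2\dd\xi
  \le C_0\delta^{2\alpha}\Bigl(\|w\|_{L^2(G)}^2+R^{2\sigma}\|w\|_{H^\sigma(G)}^2\Bigr).
\]
Choose $\delta$, depending only on $G$ and $\sigma$, so that
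$C_0\delta^{2\alpha}\le\frac12$. Absorbing the first term on the right leaves
\[
  \|w\|_{L^2(G)}\le R^\sigma\,\|w\|_{H^\sigma(G)} .
\]
Finally, H\"older's inequality in \ref{S1}, followed by \ref{S2} and the last
bound, gives
\[
  \|w\|_{H^k(G)}\le\|W\|_{H^k(\R^n)}
  \le C\,\|W\|_{L^2(\R^n)}^{1-k/\sigma}\,\|W\|_{H^\sigma(\R^n)}^{k/\sigma}
  \le C\,R^{\sigma-k}\,\|w\|_{H^\sigma(G)} .
\]
This is the claim, because $R=h/\delta$ and $\delta$ is now fixed.
\end{proof}

The first consequence is \cite[Thm.~3.3]{BCHOS}, in which all elements of $\mU$
satisfy the homogeneous Dirichlet condition. No smallness of the fill distance is
needed.

\begin{theorem}\label{thm:exact}
Let $D=\Omega$ be a bounded Lipschitz domain and $\Gamma=\emptyset$. Let $s\ge1$
and $\ell\in\R$. Suppose that Assumption~\ref{ass} holds with
$V_1=H^\ell(\Omega)\cap H^1_0(\Omega)$ and $V_4=H^s(\Omega)\cap H^1_0(\Omega)$,
carrying the $H^\ell$ and $H^s$ norms. Then
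\[
  \|u^\dagger-u^\star\|_{H^\ell(\Omega)}\le C\,h_D^\gamma\,\|u^\star\|_\mU .
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:sampling} with $w=w_D$, $\sigma=k+\gamma$ and $h=h_D$ gives
\eqref{eq:goal}. Apply Theorem~\ref{thm:abstract} and Remark~\ref{rem:member}.
\end{proof}

\subsection{Collocating the Boundary Conditions}\label{sec:bc}

On a manifold we apply Proposition~\ref{prop:sampling} to each term of
\eqref{eq:chartnorm}. Near the edge of a chart, the cutoff supplies the zeros.

\begin{corollary}\label{cor:manifold}
Let $\Gamma$ be a compact smooth Riemannian manifold of dimension $q\ge1$,
possibly with boundary. Let $\sigma>q/2$ and $0\le t\le\sigma$. There are
$h_0,C>0$ such that, whenever $w\in H^\sigma(\Gamma)$ vanishes on a finite set of
fill distance $h_\Gamma<h_0$,
\[
  \|w\|_{H^t(\Gamma)}\le C\,h_\Gamma^{\sigma-t}\,\|w\|_{H^\sigma(\Gamma)} .
\]
\end{corollary}

\begin{proof}
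Choose $h_0$ so that each compact set $N_j=\{x:\rho(x,K_j)\le h_0\}$ lies in
$M_j$. Let $L$ bound the differential of $\Psi_j$ on $N_j$ for all $j$. A path of
length less than $h_0$ that starts in $K_j$ stays in $N_j$. Therefore
\[
  |\Psi_j(x)-\Psi_j(z)|\le L\,\rho(x,z)\qquad\text{if } x\in K_j
  \text{ and } \rho(x,z)<h_0 .
\]
So every point of $\Psi_j(K_j)$ is within distance $Lh_\Gamma$ of a zero of
$w_j$. Every other point of $\Xi_j$ is itself a zero of $w_j$. Apply
Proposition~\ref{prop:sampling} to $w_j$ on $\Xi_j$ with $h=Lh_\Gamma$, square,
and sum over $j$.
\end{proof}

This yields \cite[Thm.~3.8]{BCHOS}; see Appendix~\ref{app:index} for the index on
the left side.

\begin{theorem}\label{thm:bc}
Let $d\ge2$, and let $D=\Omega$ have smooth boundary $\Gamma=\partial\Omega$.
Suppose that Assumption~\ref{ass} holds with $V_1=H^\ell(\Omega)$ and
$V_4=H^s(\Omega)$ for some $\ell,s\in\R$. There is $h_0>0$, depending only on
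$\Gamma$, such that $\bar h<h_0$ implies
\[
  \|u^\dagger-u^\star\|_{H^\ell(\Omega)}\le C\,\bar h^\gamma\,\|u^\star\|_\mU .
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:sampling} with $\sigma=k+\gamma$ and
Corollary~\ref{cor:manifold} with $\sigma=t+\gamma$ give the two inequalities in
\eqref{eq:goal}. Apply Theorem~\ref{thm:abstract} and Remark~\ref{rem:member}.
\end{proof}

\begin{remark}
No proof of Theorem~\ref{thm:bc} can bypass the sampling inequality, since that
inequality is a special case. Take $\mP(u)=u$, $\mB=0$, $\ell=k$, $s=k+\gamma$
and $\mU=H^s(\Omega)$. If $u^\star$ has unit norm and vanishes on $X_D$, then
$u^\dagger=0$, and the theorem reads
$\|u^\star\|_{H^k(\Omega)}\le C\bar h^\gamma$.
\end{remark}

\begin{example}[The Dirichlet problem]\label{ex:dirichlet}
Let $\mP=-\Delta$, let $\mB$ be the trace, and let $\mU=H^s(\Omega)$ with
$s>2+d/2$. Elliptic regularity and the trace theorem give Assumption~\ref{ass}
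with $\ell=2$, $k=0$, $\gamma=s-2$ and the non-integer index $t=3/2$. Hence
$\|u^\dagger-u^\star\|_{H^2(\Omega)}\le C\bar h^{s-2}\|u^\star\|_{H^s(\Omega)}$
for small $\bar h$.
\end{example}

\subsection{The Parametric Case}\label{sec:param}

For \cite[Thm.~3.12]{BCHOS} it remains only to check the geometry of the product.
The space $V_1$ is now arbitrary. As in \cite{BCHOS}, it is understood to contain
the two functions that are being compared.

\begin{theorem}\label{thm:param}
Let $\Omega$ and $\Theta$ have smooth boundaries, and let $D=\Omega\times\Theta$
and $\Gamma=\partial\Omega\times\overline\Theta$. Suppose that
Assumption~\ref{ass} holds, with $u^\dagger,u^\star\in V_1$. There is $h_0>0$,
depending only on $\Gamma$, such that $\bar h<h_0$ implies
\[
  \|u^\dagger-u^\star\|_1\le C\,\bar h^\gamma\,\|u^\star\|_\mU .
\]
\end{theorem}

\begin{proof}
The set $\Gamma$ is a compact smooth manifold with boundary, of dimension
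$n-1\ge1$. The boundary of $D$ is smooth away from
$\partial\Omega\times\partial\Theta$. Near a point of that set, after rotating
each factor, $D$ is given by $x_d>\varphi(x')$ and $\theta_p>\psi(\theta')$ with
$\varphi$ and $\psi$ smooth. In the rotated coordinates
$a=(x_d+\theta_p)/\sqrt2$ and $b=(x_d-\theta_p)/\sqrt2$, these conditions become
\[
  a>\max\bigl\{\sqrt2\,\varphi(x')-b,\ \sqrt2\,\psi(\theta')+b\bigr\}.
\]
Thus $D$ is a bounded Lipschitz domain. Proposition~\ref{prop:sampling} and
Corollary~\ref{cor:manifold} give \eqref{eq:goal}, and Theorem~\ref{thm:abstract}
applies.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have derived the convergence rates of \cite{BCHOS}, together with the sampling
inequality behind them, from the two standard facts \ref{S1} and \ref{S2}. The
collocation points enter only through the existence of one zero near each point,
so their relative positions never have to be examined. The H\"older exponent
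affects only the constant. The rate comes from the way Sobolev norms change under
dilation.

\appendix

\section{Two Points in the Original Statements}\label{app}

Our statements differ from the printed text of \cite{BCHOS} in two places. In each
we follow what the proof in \cite{BCHOS} establishes, and the examples below show
that the literal reading is false.

\subsection{The Norm of the Error}\label{app:index}

The conclusion of \cite[Thm.~3.8]{BCHOS} is printed with the $H^s$ norm on the
left, although its proof takes $V_1=H^\ell(\Omega)$. Consider the operators of
Example~\ref{ex:dirichlet} on the unit disc, with $k=t=\ell=\gamma=1$, $s=4$ and
$\mU=H^4(\Omega)$. All the hypotheses hold. The constraints are linear, so
$u^\dagger=\Pi u^\star$ for an orthogonal projection $\Pi$ of finite rank in
$\mU$.

Take point sets with $\bar h_m\to0$, and let $\Pi_m$ be their projections. The
bound in $H^4$, even with a constant depending on $u^\star$, would make
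$\bar h_m^{-1}(I-\Pi_m)u^\star$ bounded in $\mU$ for every $u^\star$. The uniform
boundedness principle would then give $\|I-\Pi_m\|=O(\bar h_m)$. This is
impossible, since $\|I-\Pi_m\|=1$.

\subsection{The Constant in the Abstract Estimate}

The constant in \cite[Thm.~3.1]{BCHOS} is described as depending on
$\|v^\star\|_\mU$. The proof also uses a ball of $V_1$ that contains $v^\dagger$
and $v^\star$. Theorem~\ref{thm:abstract} shows that the radius $r_1$ of this
ball is controlled in all three PDE settings. For arbitrary spaces the dependence
on $r_1$ cannot be removed.

Let $\mU=V_3=V_4$ be the bounded sequences with the supremum norm. Let $V_1=V_2$
have the norm $\sup_{m\ge1}m|v_m|$, and put $\mT(v)_m=m^{-1}\arctan(mv_m)$. Then
$\mT$ is injective, and \eqref{eq:back} and \eqref{eq:forw} hold with
$C_1(r)=1+r^2$ and $C_3(r)=1$. For the unit vectors $v^\star=e_1$ and
$v^\dagger=e_m$ with $m\ge2$, the remaining hypotheses hold with $C_4=C_5=1$ and
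$\varepsilon=2$. However, $\|v^\dagger-v^\star\|_1=m$ is unbounded.

\end{document}
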